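# A Sharp Margin Threshold for Sparse Learning with Floating-Point Inner Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much margin is needed to learn a linear model with $s$ non-zero weights when its inner product is accumulated from left to right in binary floating point (unit roundoff $u$, ties to even, no overflow or underflow). For $s$ large and $su$ small, the threshold is $su/3$. Fix $\epsilon>0$. First, if the computed normalized margin is at least $(1/3+\epsilon)su$ and the weights come from a known set of $Q$ numbers, a perceptron with local corrections makes $O((su)^{-2}+\log(dQ))$ mistakes in dimension $d$. Its time per example is polynomial in $d$, $Q$ and $1/u$. Second, at margin $(1/3-\epsilon)su$, every learner makes $\Omega(s)$ mistakes in the worst case, every learner with $o(s^2)$ bits of memory makes $2^{\Omega(s)}$, and no polynomial learner exists unless RSA can be inverted. Lastly, this threshold differs from that of linear separability. A computed margin guarantees an exact separator only above $su/2$, and an exact margin guarantees a floating-point separator only above $su/4$.

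## 1 Introduction

We study sparse large margin classifiers whose scores are computed by a machine. Let $\mathbb F=\{k2^e : k,e\in\mathbb Z,\ |k|<2^p\}$ and $u=2^{-p}$. Let $\mathrm{fl}$ denote rounding to the nearest element of $\mathbb F$, with ties to even. The score of a model $\mathbf w\in\mathbb F^d$ on an example $\mathbf x\in\mathbb F^d$ is $f(\mathbf w,\mathbf x)=\sigma_d$, where

$$\sigma_0=0,\qquad \sigma_j=\mathrm{fl}\big(\sigma_{j-1}+\mathrm{fl}(w_jx_j)\big). \tag{1}$$

Suppose that $\|\mathbf w\|_0\le s$, $\|\mathbf w\|\le W$, and all examples satisfy $\|\mathbf x\|\le R$. We say that $\mathbf w$ has *machine margin* $\gamma$ on a set $Z$ of examples with labels $y=\pm1$ if

$$y\,f(\mathbf w,\mathbf x)\ge\gamma WR\quad\text{for all }(\mathbf x,y)\in Z. \tag{2}$$

The *exact margin* is defined in the same way, with $\langle\mathbf w,\mathbf x\rangle$ in place of $f$ and real weights allowed. An online learner knows $s$, $W$, $R$ and a set of $Q$ numbers that contains $0$ and the entries of $\mathbf w$. This set may be a whole machine format. The learner must predict the labels of an arbitrary sequence from $Z$.

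With exact margin $\gamma$, the perceptron makes at most $1/\gamma^2$ mistakes [11]. Xie, Fan, Verscheure and Ren [13] extend this analysis to a soft-thresholding perceptron whose updates are rounded, and derive a generalization bound from it. Cherkaev et al. [2] analyze a quantized perceptron. Xie et al. also observe that a machine inner product can lose features altogether, and they attribute the poor accuracy of mirror descent to this effect. Their own convergence proof, however, treats inner products as exact. We determine how far such guarantees extend when inner products are rounded.

Existing results do not locate this limit. The error bound of Jeannerod and Rump [7] gives $|f(\mathbf w,\mathbf x)-\langle\mathbf w,\mathbf x\rangle|\le suWR$, so a machine margin above $su$ is enough for learning. In the other direction, rounding is known to let networks without activation functions compute nonlinear functions [3, 6]. Li et al. [9] view rounded summation as an automaton, and Casacuberta et al. [1] use repeated rounding to drive the sums of neighboring datasets apart. Our constructions use these ideas. To our knowledge, no earlier work determines the margin at which learning breaks down.

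We show that it breaks down at $su/3$. First, two accumulators that receive the same small addends can separate by at most $4/3$ of the largest rounding error per step, on average, although the obvious bound is $2$. This gives an efficient learner above $su/3$ (Section 3), including a range where the data need not be linearly separable (Section 2). Second, a cycle of three addends attains the rate $4/3$. It turns a difference in the last bit into a margin of nearly $su/3$, which gives matching lower bounds (Section 4).

## 2 Numerical Challenges in Evaluating Sparse Models

Table 1 lists the notation. Throughout, we fix $\epsilon\in(0,1/4)$ and assume $s\le d$ and

$$1/c\le s\le c/u, \tag{3}$$

where $c>0$ is a sufficiently small constant depending only on $\epsilon$. Thus $1/s$, $su$ and $u$ are all at most $c$.

Table 1: Notation

| Notation | Definition | Notation | Definition |
|---|---|---|---|
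| $\Delta$ | $su$ | $a_j$ | Addend $\mathrm{fl}(w_jx_j)$ |
| $\rho$ | $WR$ | $t_j$ | Unrounded sum $\sigma_{j-1}+a_j$ |
| $P$ | $2^p=1/u$ | $e_j$ | Rounding error $\sigma_j-t_j$ |
| $\alpha,\beta$ | $2^{\lfloor p/2\rfloor},\ 2^{\lceil p/2\rceil}$ | $B$ | Power of two with $B<(1/2+4\Delta)\rho\le2B$ |
| $K$ | $\lceil2/\epsilon\rceil$ | $h$ | $uB$ |

We use the following facts about $\mathbb F$. Its elements of magnitude in $[P,2P]$ are the even integers, and ties in that range go to multiples of 4. Its elements of magnitude in $[P/2,P]$ are the integers, and those in $[P/4,P/2]$ are the multiples of $1/2$. Scaling by a power of two commutes with rounding. Zero addends have no effect, so we may drop coordinates or pad with zeros.

The first lemma is standard error analysis [5].

**Lemma 1.** *We have $|f(\mathbf w,\mathbf x)-\langle\mathbf w,\mathbf x\rangle|\le2\Delta\rho$. If $|\langle\mathbf w,\mathbf x\rangle|\le4\Delta\rho$, then also $|t_j|\le2B$ and $|e_j|\le h$ for all $j$, and*

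$$\Big|f(\mathbf w,\mathbf x)-\langle\mathbf w,\mathbf x\rangle-\sum_je_j\Big|\le u\rho. \tag{4}$$

*Proof.* Let $\pi_j=\sum_{i\le j}w_ix_i$, and note that $\sum_i|w_ix_i|\le\rho$. Each product passes through at most $s$ inexact operations, each of relative error at most $u$. Hence $\sigma_j$ and $t_j$ are within $((1+u)^s-1)\rho\le2\Delta\rho$ of $\pi_j$.

We have both $|\pi_j|\le\sum_{i\le j}|w_ix_i|$ and $|\pi_j|\le|\langle\mathbf w,\mathbf x\rangle|+\sum_{i>j}|w_ix_i|$. If $|\langle\mathbf w,\mathbf x\rangle|\le4\Delta\rho$, averaging these gives $|\pi_j|\le(1/2+2\Delta)\rho$. So $|t_j|\le2B$ and $|e_j|\le h$. The left side of Eq. (4) equals $|\sum_j(a_j-w_jx_j)|\le u\rho$. ∎

### 2.1 Numerical Problems Under an Exact Margin

The loss of features that [13] observed for mirror descent can affect all models at once.

**Theorem 1.** *Assume (3).*

*(a) If a real $s$-sparse vector has exact margin $(1/4+\epsilon)\Delta$ on $Z$, then some $s$-sparse $\mathbf w\in\mathbb F^d$ has $yf(\mathbf w,\mathbf x)>0$ on all of $Z$.*

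*(b) There is a set $Z$ on which a real $s$-sparse vector has exact margin $(1/4-\epsilon)\Delta$, but every $\mathbf w\in\mathbb F^d$ has $yf(\mathbf w,\mathbf x)\le0$ on some example.*

*Proof.* (a) Rescale the separator to have norm $W$, where $(1/2+4\Delta)WR=1$. Then $B=1/2$ and $sh=(1/4+2\Delta)\Delta\rho$. Round its entries toward zero to obtain $\mathbf w$. This gives $y\langle\mathbf w,\mathbf x\rangle\ge(1/4+\epsilon-2/s)\Delta\rho$. If $y\langle\mathbf w,\mathbf x\rangle>4\Delta\rho$, the first claim of Lemma 1 suffices. Otherwise the error is at most $u\rho+sh=(1/4+2\Delta+1/s)\Delta\rho$, which is smaller than $y\langle\mathbf w,\mathbf x\rangle$.

(b) We work in dimension $s$. Let $n=s-2$, $\mu=\sqrt{(1-\epsilon^2)/2}$, and
$$\mathbf w^*=(\mu,\ \epsilon/\sqrt n,\dots,\epsilon/\sqrt n,\ \mu).$$
Let $Z$ consist of all $\mathbf x\in\mathbb F^s$ with $\|\mathbf x\|\le1$ and $|\langle\mathbf w^*,\mathbf x\rangle|\ge(1/4-\epsilon)\Delta$, labeled by the sign of $\langle\mathbf w^*,\mathbf x\rangle$. Suppose that $\mathbf w$ is correct on $Z$. Put $\hat{\mathbf w}=\mathbf w/\|\mathbf w\|$ and $r=\|\mathbf w^*-\hat{\mathbf w}\|$.

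We first show $r\le8\Delta$. Otherwise, the unit vector $(\mathbf w^*-\hat{\mathbf w})/r$ has inner product $r/2>4\Delta$ with $\mathbf w^*$ and $-r/2$ with $\hat{\mathbf w}$. Rounding it toward zero moves it by at most $2u$. The result is a positive example whose score is negative by Lemma 1, a contradiction.

Let $J$ be the set of middle indices with $|\hat w_j|\le(1+\epsilon)\epsilon/\sqrt n$. Every other middle index contributes more than $\epsilon^4/n$ to $r^2$, so $|J|\ge(1-64\Delta^2/\epsilon^4)n$. Let $\xi=(1-2\epsilon)u\mu^2\sqrt n/(2\epsilon)$, and obtain $\mathbf x^\pm$ by rounding $(\mu,\pm\xi\mathbf 1_J,-\mu)$ toward zero. Then $\|\mathbf x^\pm\|^2\le1-\epsilon^2+\Delta^2/(16\epsilon^2)\le1$, and

$$\pm\langle\mathbf w^*,\mathbf x^\pm\rangle\ge(1-2u)(1-2\epsilon)(1-\epsilon^2)\,|J|u/4\ge(1/4-\epsilon)\Delta .$$

So $\mathbf x^+$ and $\mathbf x^-$ belong to $Z$ with opposite labels.

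On both examples, $\sigma_1\ge(1-3u)(\mu-8\Delta)\mu\|\mathbf w\|$. Each middle addend has magnitude at most $(1+u)(1-\epsilon)u\mu^2\|\mathbf w\|/2<u\sigma_1/2$. The neighbors of $\sigma_1$ in $\mathbb F$ are at distance at least $u\sigma_1$, so all these addends are lost. The two scores are therefore equal, a contradiction. ∎

Thus, if predictions are computed by Eq. (1), the convergence theorem of [13] cannot be extended below $su/4$, whatever the update rule.

### 2.2 Numerical Problems Under a Machine Margin

**Theorem 2.** *Assume (3).*

*(a) Machine margin $(1/2+\epsilon)\Delta$ implies exact margin $\epsilon\Delta/2$.*

*(b) There are three examples with machine margin $(1/2-\epsilon)\Delta$ that no hyperplane separates.*

*Proof.* (a) If $|\langle\mathbf w,\mathbf x\rangle|>4\Delta\rho$, then $\langle\mathbf w,\mathbf x\rangle$ has the sign of $f(\mathbf w,\mathbf x)$ by Lemma 1. Otherwise they differ by at most $u\rho+sh\le(1/2+4\Delta+1/s)\Delta\rho$.

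(b) Let $n\in\{s-3,s-2\}$ be even. Using $n$ middle coordinates, put
$$\mathbf w=(\alpha,1,\dots,1,-\alpha),\qquad \mathbf x^{(a)}=(\beta,a,\dots,a,(P+an)/\beta),\qquad a\in\{1,3,5\}.$$
The accumulator starts at $\alpha\beta=P$. Every middle step is a tie and raises it by $0$, $4$ or $4$, respectively. The three scores are therefore $-n$, $n$ and $-n$, and we label the examples by their signs.

Since $\|\mathbf w\|^2\le2\alpha^2(1+20\Delta)$ and $\|\mathbf x^{(a)}\|^2\le2\beta^2(1+20\Delta)$, the machine margin is at least $nu/(2+40\Delta)\ge(1/2-\epsilon)\Delta$. But the positive example is the midpoint of the two negative ones. ∎

## 3 Efficient Learning Above the Threshold

By Theorem 2, a learner that works below $su/2$ has to predict part of the rounding error. Section 3.1 describes such a learner. Sections 3.2 and 3.3 bound its mistakes and its generalization error.

### 3.1 The Proposed Method

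Extend the support of the target $\mathbf w$ to exactly $s$ indices. Cut these, in order, into $q=\lfloor s/K\rfloor$ blocks of length $K$ and a remainder. A *candidate* $v$ for a block is a list of $K$ increasing indices together with their weights. Each block has at most $N=(dQ)^K$ candidates. When $s=d$ the indices are known, and we may take $N=Q^K$.

For a candidate $v$ and an example $\mathbf x$, we estimate the block's rounding error without knowing the accumulator. Let $a_1,\dots,a_K$ be the addends of $v$ on $\mathbf x$, divided by $h$. In these units $B$ becomes $P$. Call the addends *light* if $\sum_j|a_j|\le P/8$.

A *run* starts at any $\sigma_0\in\mathbb F$, follows $t_j=\sigma_{j-1}+a_j$ and $\sigma_j=\mathrm{fl}(t_j)$, and satisfies $|t_j|\le2P$ for all $j$. Its *total error* is $E=\sum_{j\le K}e_j$, so $|E|\le K$.

For light addends, let $\mathcal E$ consist of $K/4$, $-K/4$, and the total errors of all runs that start at a multiple of $1/2$. Define $\psi(v,\mathbf x)$ as $(\min\mathcal E+\max\mathcal E)/2$, rounded to a nearest integer. For other addends, put $\psi(v,\mathbf x)=0$. Then $|\psi|\le K$, and enumeration computes $\psi$ in $O(K/u)$ operations.

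Algorithm 1 learns the linear part by perceptron updates and the candidate of each block by exponential weights [4]. Its learning rates are $\eta_1=\epsilon\Delta W/(4R)$ and $\eta_2=\epsilon/(4K)$. We write $\tilde{\mathbf x}$ for $\mathbf x$ with each entry truncated toward zero to a multiple of $\epsilon\Delta R/(16\sqrt s)$.

**Algorithm 1** Perceptron with Rounding Corrections

1. Initialize $\boldsymbol\theta=\mathbf 0$, and $A_b(v)=0$ for each block $b$ and candidate $v$.
2. Receive $\mathbf x$. Let $D_b$ be the distribution on candidates proportional to $\exp(\eta_2A_b(v))$.
3. Compute $z=\eta_1\langle\boldsymbol\theta,\tilde{\mathbf x}\rangle+h\sum_b\mathbb E_{v\sim D_b}\psi(v,\mathbf x)$ deterministically, to additive accuracy $\epsilon\Delta\rho/16$. Predict the sign of the result.
4. Receive $y$. On a mistake, add $y\tilde{\mathbf x}$ to $\boldsymbol\theta$ and $y\psi(v,\mathbf x)$ to every $A_b(v)$.
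5. Return to line 2.

### 3.2 Convergence of the Proposed Method

**Lemma 2.** *The total errors of any two runs with the same light addends differ by at most $4K/3+1$. Moreover, the total error of every such run satisfies $|E-\psi|\le2K/3+1$.*

*Proof.* All values $\sigma_j$ and $t_j$ of one run lie within $\sum_j|a_j|+K\le P/4$ of each other. We classify a run by $T=\max_j|t_j|$.

- It is *high* if $T>P$. Then all $\sigma_j$ are integers and $|e_j|\le1$.
- It is *middle* if $P/2<T\le P$. Then all $\sigma_j$ are multiples of $1/2$ and $|e_j|\le1/2$.
- It is *low* if $T\le P/2$. Then $|e_j|\le1/4$.

Mark the second run by primes. Put $g_j=\sigma_j-\sigma'_j$ and $\delta_j=g_j-g_{j-1}=e_j-e'_j$, so that $E-E'=\sum_j\delta_j$. If neither run is high, or if one is low, then $|\delta_j|\le5/4$ for all $j$. Up to symmetry, two cases remain.

*The first run is high and the second is middle.* Each $\delta_j$ is a multiple of $1/2$, so either $|\delta_j|\le1$ or $|\delta_j|=3/2$. The latter requires $|e_j|=1$ and $|e'_j|=1/2$. The first equality makes $a_j$ an integer. The second forces $|t'_j|>P/2$, which makes $\sigma'_j$ an integer. Hence $\sigma'_{j-1}=\sigma'_j-a_j-e'_j$ is not an integer. Such a step takes the second run from a non-integer to an integer, so two of them cannot be consecutive. Therefore $|E-E'|\le K+(K+1)/4$.

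*Both runs are high.* Each $\delta_j$ is an integer with $|\delta_j|\le2$. Call $j$ a *double tie* if $|\delta_j|=2$. At such a step both errors have magnitude 1. Both results are then multiples of 4, and so is $g_j$.

Let $i<j$ be successive double ties and $n=j-i$. Then $|g_j-g_i|$ is a multiple of 4 and is at most $n+1$. It is zero if $n\le2$, and at most $4n/3$ if $n\ge3$. The steps up to and including the first double tie contribute at most their number plus one. All remaining steps contribute at most one each. This proves the first claim.

For the second claim, the first claim and $|E|\le K$ show that $\mathcal E$ has diameter at most $4K/3+1$. The total errors of high and middle runs belong to $\mathcal E$, and those of low runs lie in $[-K/4,K/4]$. So every total error is within $2K/3+1/2$ of the midpoint of $\mathcal E$. Rounding the midpoint adds at most $1/2$. ∎

**Discussion.** A single step can change the gap between two runs by 2, but only when both runs meet a tie. Ties to even then align the runs modulo 4, and it takes three more steps to gain the next 4. Section 4 shows that this pattern can be repeated.

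Let $v_b^*$ be the target's own candidate for block $b$, and define
$$G(\mathbf x)=\langle\mathbf w,\mathbf x\rangle+h\sum_{b=1}^q\psi(v_b^*,\mathbf x).$$

**Lemma 3.** *Assume (3). If $yf(\mathbf w,\mathbf x)\ge(1/3+\epsilon)\Delta\rho$, then $yG(\mathbf x)\ge\epsilon\Delta\rho/2$.*

*Proof.* The second term of $G$ has magnitude at most $sh\le\Delta\rho$. If $|\langle\mathbf w,\mathbf x\rangle|>4\Delta\rho$, then $y\langle\mathbf w,\mathbf x\rangle>0$ by Lemma 1, and so $yG(\mathbf x)\ge3\Delta\rho$.

Otherwise, Lemma 1 shows that the actual accumulator, divided by $h$, forms a run on each block. Since $\sum_j|\mathrm{fl}(w_jx_j)|\le(1+u)\rho\le5B$, at most 40 blocks fail to be light. These blocks and the remainder contribute an error of at most $41Kh$. Eq. (4) and Lemma 2 give

$$\begin{aligned}|f(\mathbf w,\mathbf x)-G(\mathbf x)|&\le u\rho+h\big(q(2K/3+1)+41K\big)\\&\le\Delta\rho\Big[\frac1s+\Big(\frac12+4\Delta\Big)\Big(\frac23+\frac1K+\frac{41K}s\Big)\Big].\end{aligned}$$

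As $1/(2K)\le\epsilon/4$, the bracket is at most $1/3+\epsilon/2$ for small $c$. ∎

**Theorem 3.** *Assume (3). On any sequence with machine margin $(1/3+\epsilon)su$, Algorithm 1 makes at most*

$$M=\Big\lfloor\frac{16}{(\epsilon su)^2}+\frac{32\ln N}{\epsilon^2}\Big\rfloor \tag{5}$$

*mistakes. For fixed $\epsilon$, it uses a number of arithmetic operations per example that is polynomial in $d$, $Q$ and $1/u$. It stores at most $d+qN$ integers of $O(\log(M/u))$ bits.*

*Proof.* Consider the first $k$ mistakes. Below, $\sum$ without an index ranges over these rounds, with the state taken before each update. A bar marks the state after the last of them.

The updates give $\|\bar{\boldsymbol\theta}\|^2\le2\sum y\langle\boldsymbol\theta,\tilde{\mathbf x}\rangle+kR^2$. Together with $\langle\mathbf w,\bar{\boldsymbol\theta}\rangle\le W^2/(2\eta_1)+\eta_1\|\bar{\boldsymbol\theta}\|^2/2$, this yields

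$$\langle\mathbf w,\bar{\boldsymbol\theta}\rangle\le\sum y\,\eta_1\langle\boldsymbol\theta,\tilde{\mathbf x}\rangle+\frac{2\rho}{\epsilon\Delta}+\frac{k\epsilon\Delta\rho}8. \tag{6}$$

By Hoeffding's lemma, an update raises $\ln\sum_v\exp(\eta_2A_b(v))$ by at most $\eta_2y\,\mathbb E_{D_b}\psi+\eta_2^2K^2/2$. Hence
$$\bar A_b(v_b^*)\le\sum y\,\mathbb E_{D_b}\psi+K\Big(\frac{4\ln N}\epsilon+\frac{k\epsilon}8\Big). \tag{7}$$

Multiply Eq. (7) by $h$, sum over $b$ using $hqK\le\Delta\rho$, and add Eq. (6). On a mistake, $yz\le\epsilon\Delta\rho/16$. The resulting right side is therefore at most
$$\frac{5k\epsilon\Delta\rho}{16}+\frac{2\rho}{\epsilon\Delta}+\frac{4\Delta\rho\ln N}\epsilon.$$

Since $\mathbf w$ is $s$-sparse, $|\langle\mathbf w,\mathbf x-\tilde{\mathbf x}\rangle|\le\epsilon\Delta\rho/16$. By Lemma 3, the left side is at least $7k\epsilon\Delta\rho/16$. Comparing the two sides gives $k\le M$.

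The time bound follows from the cost of computing $\psi$. The counters are integers of magnitude at most $KM$. The entries of $\boldsymbol\theta$ are multiples of the truncation step and have magnitude at most $MR$. This gives the space bound. ∎

### 3.3 Generalization Error Bound of the Proposed Method

As in [13], a mistake bound gives a compression scheme in the sense of [10].

**Theorem 4.** *Assume (3). Draw $m>M$ independent examples from a distribution supported on a set with machine margin $(1/3+\epsilon)su$. Cycle Algorithm 1 through them until it makes no mistake. With probability at least $1-\delta$, its final classifier has error at most*
$$\frac{M\ln m+\ln((M+1)/\delta)}{m-M}.$$

*Proof.* The classifier is determined by the examples at a list of at most $M$ sample indices. There are at most $(M+1)m^M$ such lists. For a fixed list, a classifier with error above $\zeta$ is correct on all unlisted examples with probability at most $e^{-\zeta(m-M)}$. Apply the union bound. ∎

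## 4 Lower Bounds Below the Threshold

### 4.1 Amplifying the Last Bit

Let $\ell=\lfloor\epsilon s\rfloor$. A *program* is a vector $\mathbf b\in\{0,\pm3/4,1,\pm2\}^\ell$. On input $\boldsymbol\xi\in\{0,1\}^\ell$, it starts the accumulator at $P$ and adds the numbers $b_j\xi_j$ in order, rounding each time. It *outputs* $\varphi\in\{0,1\}$ if it ends at $P+2\varphi$.

**Lemma 4.** *Assume (3). Each program $\mathbf b$ can be mapped to an $s$-sparse model $\mathbf w$, and each input $\boldsymbol\xi$ to an example $\mathbf x$, so that*
$$(2\varphi-1)f(\mathbf w,\mathbf x)\ge(1/3-\epsilon)\,su\,WR$$
*whenever $\mathbf b$ outputs $\varphi$ on $\boldsymbol\xi$. The norm bounds $W$ and $R$, and a set of nine numbers containing all the weights, do not depend on $\mathbf b$ or $\boldsymbol\xi$.*

*Proof.* Let $r=\lfloor(s-\ell-2)/3\rfloor$ and
$$\mathbf w=\Big(\alpha,\ \mathbf b,\ \underbrace{-\tfrac34,-\tfrac34,3,\ \dots,\ -\tfrac34,-\tfrac34,3}_{r\text{ cycles}},\ -\tfrac{P+2r}\beta\Big),\qquad\mathbf x=(\beta,\ \boldsymbol\xi,\ 1,\dots,1,\ \beta).$$
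All products are exact. After the program, the accumulator is $P+2\varphi$. Table 2 shows the effect of one cycle on its offset from $P$.

Table 2: Offsets during one cycle

| Start | Add $-3/4$ | Add $-3/4$ | Add $3$ (a tie) |
|---|---|---|---|
| $0$ | $-1$ | $-2$ | $0$ |
| $2$ | $2$ | $2$ | $4$ |
| $4k$, $1\le k<r$ | $4k$ | $4k$ | $4k+4$ |

After $r$ cycles the accumulator is $P+4r\varphi$, so the score is $2r(2\varphi-1)$.

Using $\alpha^2\ge P/2$ and $\beta^2\ge P$, we get
$$\begin{aligned}\|\mathbf w\|^2&\le\alpha^2\big(1+(1+\Delta)^2\big)+9s\le2\alpha^2(1+11\Delta)=:W^2,\\ \|\mathbf x\|^2&\le2\beta^2+s\le2\beta^2(1+11\Delta)=:R^2.\end{aligned}$$
The margin is $2r/(WR)=ru/(1+11\Delta)$. Since $3r\ge(1-\epsilon)s-4$, it is at least $(1/3-\epsilon)\Delta$ for small $c$. ∎

### 4.2 Hard Learning Problems

It remains to compute a hard function in the last bit.

**Lemma 5.** *Assume (3). In each of the following cases, there is a single encoding $\mathbf z\mapsto\boldsymbol\xi$ of $\{0,1\}^n$ under which every function in the class is output by some program:*

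*(a) parities of subsets of the $n$ bits, if $2n+1\le\ell$;*

*(b) AND/OR formulas on literals with at most $L$ leaves, if $10L(2n+1)\le\ell$.*

*Proof.* We pad programs and inputs with zeros to length $\ell$.

(a) For a subset $S$, take $\boldsymbol\xi=(\mathbf z,1,\mathbf z)$ and $\mathbf b=(2\cdot\mathbf 1_S,\ 1,\ -2\cdot\mathbf 1_S)$. Let $k=\sum_{i\in S}z_i$. The offset first becomes $2k$. Adding 1 is a tie, which leaves $2k$ if $k$ is even and gives $2k+2$ if $k$ is odd. The last part subtracts $2k$ exactly.

(b) Write the accumulator as $P+2\tau$ with $\tau$ an integer. It will stay within $20L<P/2$ of $P$. Adding $\pm2$ shifts $\tau$ by $\pm1$. Adding $3/4$ twice acts as $U(\tau)=\tau+\mathbf 1[\tau<0]$. Adding $-3/4$ twice acts as $V(\tau)=\tau-\mathbf 1[\tau\le0]$.

For each formula $\varphi$, we build a list of addends that acts as
$$T_\varphi(\tau)=\tau+\mathbf 1[\tau+\varphi(\mathbf z)>0].$$

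- For a literal with value $\lambda\in\{0,1\}$: shift by $\lambda$, apply $V$, shift by $-\lambda$, shift by $1$.
- For $\varphi_1\wedge\varphi_2$: apply $T_{\varphi_1}$, shift by $-1$, apply $T_{\varphi_2}$, apply $U$.
- For $\varphi_1\vee\varphi_2$: apply $T_{\varphi_1}$, apply $T_{\varphi_2}$, shift by $-2$, apply $U$, shift by $1$.

The first list acts as $T_\varphi$ by the formula for $V$. The other two fix each negative $\tau$ and raise each positive $\tau$ by one, so only $\tau=0$ remains. In the AND list, it becomes $\varphi_2(\mathbf z)$ if $\varphi_1$ holds, and otherwise reaches $-1$ and is returned to $0$ by $U$. In the OR list, it first becomes $0$ if neither subformula holds, and $1$ or $2$ otherwise. The last three operations send $0,1,2$ to $0,1,1$.

Each node uses at most five addends of its own, so the list has at most $10L$ addends, and $T_\varphi(0)=\varphi(\mathbf z)$. Each addend is an allowed weight times a literal or the constant 1. Let $\boldsymbol\xi$ consist of $10L$ copies of $(1,\mathbf z,\mathbf 1-\mathbf z)$, and use one copy for each addend. ∎

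We use two published results. Raz [12] proves that there is $\nu>0$ with the following property. Any algorithm, even a non-uniform branching program, that keeps at most $n^2/25$ bits and reads at most $2^{\nu n}$ uniform examples of a uniformly random parity identifies it with probability $O(2^{-\nu n})$. Kearns and Valiant [8] prove that a polynomial-time PAC learner for Boolean formulas, with any polynomially evaluatable hypotheses, yields a probabilistic polynomial-time algorithm for inverting RSA.

**Theorem 5.** *Assume (3), and let $n=\lfloor\epsilon s/3\rfloor$. The following hold for data with machine margin $(1/3-\epsilon)su$, even when $Q=9$ and $d=s$. Learners may be randomized and may use arbitrary classifiers.*

*(a) Every learner makes at least $n/2$ expected mistakes on some sequence. Given at most $n/2$ independent examples, it has expected error at least $1/4$ on some distribution.*

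*(b) Every learner that keeps at most $n^2/25$ bits between examples makes $2^{\Omega(n)}$ expected mistakes on some sequence.*

*(c) If a learner has time per example and expected mistakes polynomial in $s$ and $1/u$, for all $s,u$ satisfying (3), then RSA can be inverted in probabilistic polynomial time.*

*Proof.* By Lemmas 4 and 5(a), all parities on $n$ bits are realized with this margin under one encoding.

(a) Under a uniformly random parity, the $n$ unit vectors have independent uniform labels. Presenting them in turn gives the first claim. For the second, use the uniform distribution on them. At least half of them are missing from the sample.

(b) Suppose the expected number of mistakes on every sequence is at most an integer $k\ge1$. Present $8k$ uniform examples of a uniformly random parity. By averaging, we can fix a round and the learner's random bits so that its classifier in that round has expected error at most $1/8$. With probability at least $1/2$, this error is below $1/4$. Distinct parities disagree on half of the inputs, so the learner's state then determines the target. Raz's theorem forces $8k>2^{\nu n}$.

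(c) Given a number of variables and a formula size, take the least $s\ge1/c$ for which Lemma 5(b) applies, and the least $p$ for which (3) holds. Both $s$ and $1/u$ are polynomial in the given sizes. By Lemmas 4 and 5(b), the learner predicts these formulas with polynomial time and mistakes. Stopping at a random round as in (b), with the usual repetition and validation, gives a PAC learner. Now apply [8]. ∎

To compare the two sides, fix $\epsilon$ and take $Q=9$ and $d=s=\lfloor c/u\rfloor$, with $u\to0$. At margin $(1/3+\epsilon)su$, Theorem 3 gives $O(1)$ mistakes with $O(s\log s)$ bits. At margin $(1/3-\epsilon)su$, that much memory forces $2^{\Omega(s)}$ mistakes, and unlimited memory still forces $\Omega(s)$.

### 4.3 An Instance in Single Precision

The construction can be checked by hand in a standard format, without assuming (3). Take $p=24$, $\alpha=\beta=2^{12}$, $r=2^{21}$ cycles, and the parity programs of length $20001$ on $10^4$ bits. The models have about 6.3 million weights, and every score is exactly $\pm2^{22}=\pm P/4$.

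Here $\|\mathbf w\|^2<3.84P$ and $\|\mathbf x\|^2<2.38P$, so the machine margin exceeds $0.082$. An exact margin of this size would limit the perceptron to fewer than 150 mistakes. Nevertheless, every deterministic learner can be forced to make $10^4$.

## 5 Conclusions

We have located three limits on margin guarantees for $s$-sparse models, when $s$ is large and $su$ is small. An exact margin guarantees a floating-point separator above $su/4$. A machine margin guarantees an exact separator above $su/2$. Efficient learning from a machine margin remains possible down to $su/3$. Below that, the lower bounds on mistakes, samples and memory are unconditional, and the one on running time assumes that RSA is hard to invert.

These are worst-case results for left-to-right summation with ties to even and no overflow or underflow. The classifier of Algorithm 1 is neither linear nor sparse, and its running time is exponential in $1/\epsilon$. We do not know whether that dependence is necessary. The constant for other summation orders, including the distributed evaluation proposed in [13], also remains open.
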